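# RIGIDITY OF SHARED OPTIMALITY FOR RADIAL TRANSPORT COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ambient and intrinsic optimal transport (OT) on a sphere select the same coupling in certain symmetric examples. We show that such agreement between two costs is a rigid condition. The source is absolutely continuous and has full support, either on a complete manifold with vanishing first real cohomology or on a convex Euclidean set containing the target. The target is otherwise arbitrary. A coupling that is optimal for two distinct powers $d^p,d^q$ of the distance, $p,q\ge1$, must then solve Monge's problem. In Euclidean space it must be Brenier's coupling, and it is optimal for every exponent in $[1,2]$; this interval is sharp. On a whole manifold, a continuous displacement field forces optimality for every nondecreasing convex function of the distance. On spheres of dimension at least two, ambient and intrinsic OT agree only if the intrinsic map attains $W_1$. The converse holds for displacements up to the sharp angle $0.8104\ldots$. For positive analytic densities, every shared map on the sphere is a monotone motion across an isoparametric foliation.

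## 1 INTRODUCTION

OT flow matching pairs endpoints using ambient distance (Tong et al., 2024), while geometric flow matching follows intrinsic geodesics (Chen & Lipman, 2024). Anonymous (2026) compares the two through exact velocity and action laws. Those laws require one coupling that is optimal for both squared distances. That paper constructs such couplings on circle arcs, spherical bands, and product tori. We study the converse: what does shared optimality say about a transport?

The question already arises for $|x-y|^p$ in Euclidean space. Optimality for two costs passes to their nonnegative combinations, but this gives no third exponent. We prove that, when the source has full support, two exponents force a continuum of others.

**Can two exponents select the same map?** Let $\mu$ have a positive density on a convex body that supports $\nu$, and let $T_p$ be the optimal map for $|x-y|^p$, $p>1$. If $T_p=T_q$ for some $p\ne q$, this map attains $W_1$ and equals $T_r$ for all $1<r\le2$. For instance, $T_3=T_7$ forces both to be Brenier's map. Hence the maps $T_p$ are pairwise distinct unless Brenier's map solves Monge's problem. No regularity of the target or the map is assumed.

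**When is ambient OT intrinsic?** Consider an absolutely continuous source of full support on $\mathbb S^n$, $n\ge2$, and displacements of at most $46^\circ$. The two couplings agree exactly when the mean displacement of the intrinsic map equals $W_1$. For positive analytic densities we list all such maps. Motion along meridians, as in the spherical-band construction, is the degree-one member of the list. Cartan–Münzner polynomials of degrees $2,3,4,6$ give the others.

**Which assumptions matter?** Counterexamples show that the support, topology, and continuity assumptions cannot be dropped. We also show that the $W_1$ criterion can hold on a closed submanifold of dimension at least two only if short chord lengths are determined by geodesic distance.

## 2 RELATED WORK

**Explicit optimal maps.** Monotone rearrangement on the line is optimal for all convex costs. Radial maps give classical examples in higher dimensions (Cuesta-Albertos et al., 1993), and Takatsu (2026) constructs a $p$-optimal map between spherical annuli. These works and Anonymous (2026) verify optimality of a given construction. Alfonsi & Jourdain (2014) show that the coordinatewise coupling of laws with a common copula is, in general, optimal for $\|\cdot\|_q^p$ only when $p=q$. We derive structure from shared optimality itself. Gangbo & McCann (2000) and Kitagawa & Warren (2012) study the structure and regularity of ambient OT on hypersurfaces.

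**Dependence on the cost.** The closest general result is due to Peyré et al. (2026). For smooth nondegenerate transport, they show that a small cost perturbation preserves the map when it induces a gradient field along that map. They also identify bilinear costs from one coupling under a spanning condition. González-Sanz et al. (2023) identify convex costs using potentials or families of marginals. Our conclusions concern radial costs far from the given two, and they allow discontinuous maps and singular targets.

**Tools.** Calibrated rays are standard in Monge's problem (Caffarelli et al., 2002; Feldman & McCann, 2002). Our cancellation lemma is a form of the principle that Lipschitz maps of rank one factor through trees (Wenger & Young, 2014; Esmayli & Hajłasz, 2022). It is also related to planar renormalization (Bianchini & Gusev, 2016). We use the viscosity description of convexity (Alvarez et al., 1997; Oberman, 2007) and a translation argument familiar from level-set equations (Chen et al., 1991). Transnormal functions are linked to isoparametric hypersurfaces by Wang (1987) and Miyaoka (2013); we give a direct argument for the analytic case needed here.

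## 3 COSTS AND COUPLINGS

Let $\mathcal M$ be a complete, connected, smooth Riemannian manifold without boundary, with distance $d$. The domain $\Omega$ is one of the following:

- $\Omega=\mathcal M$, where $H^1(\mathcal M;\mathbb R)=0$;
- a nonempty open convex subset of $\mathcal M=\mathbb R^n$.

Throughout, $\zeta$ couples probability measures satisfying
$$\mu\ll\mathrm{vol},\qquad \operatorname{supp}\mu=\overline\Omega,\qquad \operatorname{supp}\nu\subset\overline\Omega. \tag{1}$$
A vector $w\in T_x\mathcal M$ is *minimizing* if $|w|=d(x,\exp_xw)$.

**Optimality.** For continuous $j\ge0$, call $\zeta$ *$j$-optimal* if
$$\sum_{i=1}^m j(d(x_i,y_i))\le\sum_{i=1}^m j(d(x_{i+1},y_i)),\qquad x_{m+1}=x_1, \tag{2}$$
for all finite families $(x_i,y_i)$ in its support. When the optimal cost is finite, this is equivalent to minimizing $\int j(d)\,d\zeta$ (Villani, 2009, Theorem 5.10). Condition (2) is preserved by nonnegative combinations and pointwise limits of costs.

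**Separated pairs.** Nondecreasing functions $h,k\in C^1[0,\infty)$ with $h(0)=k(0)=0$ form a *separated pair* if:

- $h'$ increases strictly from $h'(0)=0$ to $\infty$;
- $k'/h'$ is strictly monotone on the interval of positive distances in $\overline\Omega$.

The powers $(r^q,r^p)$ with $1\le p<q$ are separated. So is $(r^2/2,\,1-\cos r)$ on the unit sphere, with the second function extended constantly beyond $\pi$. These are the intrinsic and ambient costs. The same pair compares rotation angle with Frobenius distance on $SO(3)$.

## 4 WHAT SHARED OPTIMALITY FORCES

**Theorem 1 (Two-cost rigidity).** *Assume (1), and let $\zeta$ be optimal for both members of a separated pair.*

*(a) There is a 1-Lipschitz $u:\overline\Omega\to\mathbb R$ with $u(y)-u(x)=d(x,y)$ on $\operatorname{supp}\zeta$. In particular, $\zeta$ is optimal for the distance cost.*

*(b) Suppose also that $\Omega=\mathcal M$ and $\zeta=(\mathrm{id},\exp v)_\#\mu$ for a continuous field $v$ of minimizing vectors. Then $\zeta$ is $j$-optimal for every nondecreasing convex $j\ge0$.*

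Write the displacement as $v=\ell e$ with $|e|=1$. The two Kantorovich potentials have parallel gradients $h'(\ell)e$ and $k'(\ell)e$. A cancellation argument shows that $F(\ell)e$ is then a gradient for every bounded Borel $F$. The choice $F=1$ gives $u$, and monotonicity shows that $u$ increases at unit rate along each entire transport segment. Appendices B.1–B.4 give the proof.

### 4.1 THE EUCLIDEAN THRESHOLD AT EXPONENT TWO

**Theorem 2 (Shared couplings are quadratic-optimal).** *Assume (1) on a convex domain in $\mathbb R^n$. If $\zeta$ is optimal for a separated pair, it is $j$-optimal for every $C^1$ function $j\ge0$ whose derivative is nonnegative, nondecreasing, and concave. Consequently, the following are equivalent:*

1. *$\zeta$ is optimal for $|x-y|^p$ at two distinct exponents in $[1,\infty)$;*
2. *$\zeta$ is optimal at $p=1$ and $p=2$;*
3. *$\zeta$ is optimal at every $p\in[1,2]$.*

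*For each $n\ge2$, some such coupling is optimal at no exponent $p>2$.*

The difficulty is at discontinuities, where the conclusion of Theorem 1(b) can fail. We truncate every displacement at a fixed length and prove that the resulting map is still the gradient of a convex function. This gives optimality for all Huber costs, which together with the distance generate the stated class. Appendices B.5–B.6 contain the argument and the example.

### 4.2 AMBIENT AND INTRINSIC TRANSPORT ON SPHERES

Let $\delta_*=0.8104\ldots$ be the unique solution in $(0,\pi)$ of
$$1+\cos\delta=(\pi-\delta)\sin\delta. \tag{3}$$
It satisfies $\pi/4<\delta_*<\pi/2$. Call a coupling *ambient-optimal* if it minimizes $\int\|x-y\|^2$ between its own marginals.

**Theorem 3 (A scalar criterion).** *On the unit sphere $\mathbb S^n$, $n\ge2$, let $\mu$ be absolutely continuous with full support and let $\nu$ be arbitrary. Let $\exp v$ be the $d^2$-optimal map, with $v$ minimizing. Put $\zeta_t=(\mathrm{id},\exp tv)_\#\mu$ for $0<t\le1$.*

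*(a) If some $\zeta_t$ is ambient-optimal, then*
$$\int|v|\,d\mu=W_{1,\mathbb S^n}(\mu,\nu). \tag{4}$$

*(b) If (4) holds and $t|v|\le\delta_*$ $\mu$-almost everywhere, then $\zeta_t$ is ambient-optimal.*

*(c) The constant $\delta_*$ in (b) cannot be increased.*

For $t\le1/4$ the displacement bound is automatic. Thus the first quarter of the intrinsic transport is ambient-optimal exactly when (4) holds, however far the mass travels. Part (b) uses the same truncation as Theorem 2, with $-\log\cos d$ replacing the quadratic cost (Appendix B.6).

### 4.3 CLASSIFICATION OF ANALYTIC SHARED MAPS

An *isoparametric coordinate* on $\mathbb R^n$ is either a unit linear functional or the distance to an affine subspace of codimension at least two. On $\mathbb S^n$ it is $s=N^{-1}\arccos P$, where $P$ is a Cartan–Münzner polynomial of degree $N\in\{1,2,3,4,6\}$. Each such $s$ is 1-Lipschitz. Its gradient lines are unit-speed geodesics that traverse its whole range.

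**Theorem 4 (Analytic classification).** *Assume (1) with $\Omega=\mathcal M=\mathbb R^n$ or $\mathbb S^n$, $n\ge2$. Let $\zeta=(\mathrm{id},\exp v)_\#\mu$ for a real-analytic minimizing field $v\not\equiv0$. The following are equivalent:*

1. *$\zeta$ is optimal for some separated pair;*
2. *$\zeta$ is optimal for all nondecreasing convex functions of the distance;*
3. *there are an isoparametric coordinate $s$ and a nondecreasing function $m$ with values in $s(\mathcal M)$ such that $v=(m(s)-s)\nabla s$ on the regular levels of $s$.*

The analyticity assumption holds for the $d^2$-optimal map between positive analytic densities. Its potential is smooth by Cordero-Erausquin & Figalli (2019) in $\mathbb R^n$ and by Loeper (2011) on the sphere, where the map also avoids the cut locus. It solves an analytic elliptic equation and is therefore analytic (Morrey, 1958).

The proof shows that every focal distance of a level hypersurface is a zero of one analytic function. The principal curvatures must then be constant (Appendix B.7).

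## 5 THE ROLE OF THE ASSUMPTIONS

**Support.** In the plane, translate two small discs centered at $-e_1$ and $0$ by $e_1$ and $e_2$, respectively. Exchanging the targets of the centers changes their cost from $2$ to $2^{p/2}$, so the coupling is not optimal for $p=1$. It is optimal for $p=3,4$. Indeed, the function equal to $p\langle x+e_1,e_1\rangle$ on the first disc and $p\langle x,e_2\rangle+3/2$ on the second satisfies the potential inequality (5) below when the discs are small.

**Proposition 5 (Topology).** *Every closed connected Riemannian manifold with $H^1(\mathcal M;\mathbb R)\ne0$ carries a smooth minimizing field $v$ such that $\exp v$ transports normalized volume optimally for $d^2$ and $d^4$, but not for $d^3$.*

Among closed manifolds, the conclusion of Theorem 1(b) therefore characterizes the vanishing of the first Betti number.

**Proposition 6 (Embedding).** *Let $\mathcal M\subset\mathbb R^D$ be a closed connected smooth submanifold of dimension at least two, and let $\delta>0$. Consider the couplings from normalized volume that have displacement at most $\delta$ and are optimal for $d$ and $d^2$. If all of them are ambient-optimal, then $\|x-y\|$ is a function of $d(x,y)$ for sufficiently close pairs.*

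Appendix B.8 proves both propositions.

## 6 IMPLICATIONS AND SCOPE

Anonymous (2026) computes the action of a projected chord of angle $\delta$ as $1-\cos\delta+\delta\tan(\delta/2)$. Subtracting $\delta^2$ and averaging over an ambient-optimal coupling gives the excess of the mean path action over $W_2^2$ precisely when that coupling is shared. For sources as in Theorem 3, this expression strictly underestimates the excess whenever (4) fails. Theorems 3(b) and 4 supply further shared couplings, with no independence or symmetry condition on the source density.

For inverse OT under (1), an observed coupling that is not optimal for the distance is compatible with at most one exponent.

Our results concern exact optimality and give no stability rate. They do not classify shared couplings for general embeddings or for sources violating (1). In particular, the product tori of Anonymous (2026) lie outside their scope.

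## A NOTATION

| Symbol | Meaning |
|---|---|
| $\Gamma$ | Support of $\zeta$ |
| $V_x$, $V$ | Minimizing vectors $w$ at $x\in\Omega$ with $(x,\exp_xw)\in\Gamma$, and their union |
| $\mathcal D$ | Points where $V_x$ consists of a single vector $v(x)$ |
| $\ell$, $e$ | Length and direction of $v$, with $e=0$ where $v=0$ |
| $F[w]$ | $F(\lvert w\rvert)\,w/\lvert w\rvert$, with $F[0]=0$ |
| $O$ | Points $x\in\Omega$ with $0\notin V_x$ |

The *ray* of a nonzero $w\in V_x$ is the unit-speed geodesic of length $|w|$ leaving $x$ in direction $w$. "Almost everywhere" refers to volume. *Two-point monotonicity* means (2) with $m=2$ and $j=h$.

## B PROOFS

### B.1 Displacements and potentials

This subsection uses only (1) and $h$-optimality. It does not use the cohomological assumption.

Let $w\ne0$ be minimizing from $x$ to $y$, and let $z$ lie a small distance $\rho$ along its geodesic. The function $d(\cdot,z)+|w|-\rho$ bounds $d(\cdot,y)$ from above, with equality at $x$. It is smooth near $x$, with gradient $-w/|w|$ there. These *upper supports* have uniform local Hessian bounds as $w$ ranges over a compact set of nonzero minimizing vectors.

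They yield a **first-order rule**. Suppose $j$ is $C^1$ and nondecreasing, $f$ is differentiable at $x$, and $f+j(d(\cdot,y))$ is minimal at $x$. Then $\nabla f(x)=j'[w]$. The same holds for $y=x$, $w=0$, if $j'(0)=0$.

**Lemma 7.** *The set $V$ is closed in $T\Omega$ and locally bounded, and every $V_x$ is nonempty. If $\zeta$ is $j$-optimal for a nondecreasing $C^1$ function $j$, there is a locally Lipschitz $\psi_j$ on $\Omega$ with*
$$\psi_j(x')+j(d(x',y))\ge\psi_j(x)+j(d(x,y)) \tag{5}$$
*for $x,x'\in\Omega$ and $(x,y)\in\Gamma$. The set $\mathcal D$ has full measure, and $\Gamma$ is the closure of the graph of $T=\exp v$ over $\mathcal D$.*

*Proof.* Closedness is immediate, and the first projection of $\Gamma$ is dense in $\overline\Omega$.

Suppose $w_i\in V_{x_i}$, $x_i\to x\in\Omega$, $r_i=|w_i|\to\infty$, and $w_i/r_i\to\xi$. For small $\rho$, choose $(x',y')\in\Gamma$ with $x'$ within $\rho/4$ of $\exp_x(\rho\xi)$. Then $d(x',\exp w_i)\le r_i-\rho/2$ for large $i$. Two-point monotonicity gives
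$$h(r_i)-h(r_i-\rho/2)\le h(d(x_i,y')),$$
contradicting $h'\to\infty$. This proves local boundedness. Density then gives $V_x\ne\emptyset$.

For the potential, use Rockafellar's construction. Put $c=j\circ d$, fix $(x_0,y_0)\in\Gamma$, and set
$$\psi_j(x)=\sup\sum_{i=0}^m\{c(x_i,y_i)-c(x_{i+1},y_i)\},\qquad x_{m+1}=x,$$
where the supremum is over finite chains in $\Gamma$ starting at $(x_0,y_0)$. Extending a chain gives (5), and (2) gives $\psi_j(x_0)=0$. Taking $x'=x_0$ in (5) shows that $\psi_j$ is finite on $\Omega$. By (5) and local boundedness of $V$, it is locally Lipschitz.

Where $\psi_h$ is differentiable, $h'[w]=\nabla\psi_h$ for every $w\in V_x$. Since $w\mapsto h'[w]$ is injective, these points belong to $\mathcal D$. Finally $\mu(\mathcal D)=1$, so the graph has full $\zeta$-measure and is dense in $\Gamma$. □

In particular, $x\mapsto V_x$ is upper semicontinuous and $O$ is open.

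We record one consequence. Let $U$ be locally Lipschitz with $\nabla U=F[v]$ almost everywhere, on an open set over which $w\mapsto F[w]$ is continuous on $V$. Its generalized gradient at $x$ lies in the convex hull of $F[V_x]$ (Clarke, 1983, Theorem 2.5.1). Hence $U$ is differentiable on $\mathcal D$, with gradient $F[v]$. Along every $C^1$ curve $\sigma$, for almost every $t$,
$$\min_{w\in V_{\sigma(t)}}\langle F[w],\dot\sigma\rangle\le(U\circ\sigma)'(t)\le\max_{w\in V_{\sigma(t)}}\langle F[w],\dot\sigma\rangle. \tag{6}$$

**Lemma 8.** *Let $w_*\ne0$ be a longest vector of $V_x$, with direction $e_*$. As $t\downarrow0$, the sets $V_{\exp_x(te_*)}$ converge to $\{w_*\}$. If $V_x\ne\{w_*\}$, all limit points of $V_{\exp_x(-te_*)}$ lie in a compact subset of $V_x\setminus\{w_*\}$.*

*Proof.* Let $\xi$ be a unit vector, $x_i=\exp_x(t_i\xi)$ with $t_i\downarrow0$, and $V_{x_i}\ni w_i\to w$. Take any $w'\in V_x$. With $c=h\circ d$, $y=\exp w'$, and $y_i=\exp w_i$,
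$$0\le[c(x_i,y)-c(x,y)]+[c(x,y_i)-c(x_i,y_i)]\le t_i\langle h'[w]-h'[w'],\xi\rangle+o(t_i).$$
The second inequality uses the upper supports for nonzero $w,w'$. If either vector is zero, the corresponding bracket is $o(t_i)$ because $h'(0)=0$.

Thus $w$ maximizes $\langle h'[\cdot],\xi\rangle$ over $V_x$. For $\xi=e_*$, the unique maximizer is $w_*$. For $\xi=-e_*$, the vector $w_*$ is the unique minimizer, so it is not a maximizer unless $V_x=\{w_*\}$. □

### B.2 Cancellation

**Lemma 9.** *Let $f=(\psi,\chi)$ be Lipschitz on an open cube $Q$. Suppose $d\chi=g\,d\psi$ almost everywhere on $\{d\psi\ne0\}$. Then $G(g)\,d\psi$ is closed in the sense of distributions for every bounded Borel $G$.*

*Proof.* By mollification, a bounded measurable one-form on $Q$ is closed if and only if, for every smooth loop, its integral vanishes over almost every translate of that loop contained in $Q$.

We have $d\psi\wedge d\chi=0$ almost everywhere. Hence $d(f^*\alpha)=f^*d\alpha=0$ for every smooth one-form $\alpha$ on $\mathbb R^2$. Fix a smooth loop. For almost every translate $\sigma$, the Lipschitz loop $c=f\circ\sigma$ has two properties:

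- the chain rule and the relation between $d\chi$ and $d\psi$ hold at almost every time;
- $\oint c^*\alpha=0$ for all polynomial forms $\alpha$ with rational coefficients.

By density, the vector measure $c_\#(\dot c\,dt)$ vanishes. The area formula gives
$$\sum_{t\in c^{-1}(z)}\frac{\dot c(t)}{|\dot c(t)|}=0$$
for $\mathcal H^1$-almost every $z$. At almost every point of the image, the fiber is finite and each $\dot c(t)$ is a nonzero vector in the approximate tangent line of the image (Federer, 1969, §3.2). The unit vectors in the sum therefore take two opposite values, equally often.

Define $\Phi(a,b)=aG(b/a)$ for $a\ne0$ and $\Phi(0,b)=0$. This function is odd, positively homogeneous of degree one, and bounded on the unit circle. A second use of the area formula gives
$$\oint_\sigma G(g)\,d\psi=\int\Phi(\dot c)\,dt=\int\sum_{t\in c^{-1}(z)}\Phi\!\left(\frac{\dot c(t)}{|\dot c(t)|}\right)d\mathcal H^1(z)=0.\qquad\square$$

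**Corollary 10.** *Under the hypotheses of Theorem 1, let $F$ be Borel and bounded on bounded sets. There is a locally Lipschitz $U_F$ on $\Omega$ with $\nabla U_F=F[v]$ almost everywhere.*

*Proof.* Put $\kappa=k'/h'$. By the first-order rule, $d\psi_h=0$ almost everywhere on $\{\ell=0\}$, and $d\psi_k=\kappa(\ell)\,d\psi_h$ almost everywhere on $\{\ell>0\}$.

If $F$ has compact support in $(0,\infty)$, apply Lemma 9 in charts with $G=(F/h')\circ\kappa^{-1}$, extended by zero. This shows that the one-form dual to $F[v]$ is closed. Dominated convergence extends closedness to general $F$. Its local Lipschitz primitives differ by constants, and they patch because $H^1(\Omega;\mathbb R)=0$. □

### B.3 Transport rays and Theorem 1(a)

**Lemma 11.** *Assume (1) and $h$-optimality. Suppose $u$ is locally Lipschitz with $\nabla u=e$ almost everywhere. Then $u$ extends to a 1-Lipschitz function on $\overline\Omega$, and $u(y)-u(x)=d(x,y)$ on $\Gamma$. If $\sigma$ is a ray of length $L$, then*
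$$V_{\sigma(t)}\subset\{a\,\dot\sigma(t):a\ge L-t\}\qquad(0<t<L). \tag{7}$$

*Proof.* The Lipschitz bound follows from $|\nabla u|\le1$ and geodesic convexity of $\Omega$. Call a unit-speed curve *calibrated* if $u$ increases along it at unit rate. Such a curve minimizes length. Consecutive calibrated segments therefore join without a corner.

*Interior points of rays lie in $O$.* They lie in $\Omega$ by convexity. If $(\sigma(t),\sigma(t))\in\Gamma$, two-point monotonicity gives $h(L)\le h(t)+h(L-t)$, contradicting strict convexity.

*A calibrated segment leaves every $x\in O$.* By Lemma 8 and (6), at every point of $O$ the function $u$ has one-sided derivative $1$ in some unit direction. Take a closed ball $\overline B(x,\rho)\subset O$. For $0<\beta<1$, the maximum of $u-\beta d(x,\cdot)$ on this ball cannot be interior. Letting $\beta\uparrow1$ gives $z$ with $d(x,z)=\rho$ and $u(z)=u(x)+\rho$. A minimizing geodesic from $x$ to $z$ is calibrated.

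*Whole rays are calibrated.* Let $x\in\mathcal D\cap O$, with ray $\sigma$. Since $\nabla u(x)=e(x)$, the calibrated segment leaving $x$ follows $\sigma$. Let $t_*\le\ell(x)$ be the largest time up to which $\sigma$ is calibrated. If $t_*<\ell(x)$, then $\sigma(t_*)\in O$. The calibrated segment leaving this point continues $\sigma$ without a corner, a contradiction. So $u(Tx)-u(x)=\ell(x)$. This is trivial where $\ell=0$, and it extends to $\Gamma$ by closure. In particular, every ray is calibrated.

For (7), each $w\in V_{\sigma(t)}$ is nonzero, and the absence of corners gives $w=a\dot\sigma(t)$ with $a>0$. If $t+a<L$, two-point monotonicity gives $h(L)+h(a)\le h(t+a)+h(L-t)$. This again contradicts strict convexity. □

Theorem 1(a) follows with $u=U_1$.

### B.4 Continuous displacement and Theorem 1(b)

By full support and closedness, the given field satisfies $v(x)\in V_x$ everywhere. Thus $\nabla\psi_h=h'[v]$ is continuous, $\psi_h\in C^1$, and $\mathcal D=\mathcal M$.

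First take $j\in C^1$ strictly convex, with $j(0)=j'(0)=0$. Fix $R>0$ and put
$$J(r)=\int_0^rj'(\min\{s,R\})\,ds,\qquad U=U_{J'}.$$
Then $U$ is $C^1$ and $j'(R)$-Lipschitz. Let $\ell(x_0)<R$ and $y=T(x_0)$. We claim that $x_0$ minimizes $E=U+J(d(\cdot,y))$.

*A minimizer is mapped to $y$.* Outside $\overline B(y,R)$, moving toward $y$ does not increase $E$. So $E$ has a global minimizer $x_1$ with $s=d(x_1,y)\le R$. By the first-order rule, $\min\{\ell(x_1),R\}=s$. If $s>0$, the vector $v(x_1)$ also points along a minimizing geodesic to $y$.

Hence $T(x_1)=y$ unless $s=R<\ell(x_1)$. In that case $y$ is interior to the ray of $x_1$, so $y\in O$ and $x_0\ne y$. The ray of $x_0$ joins the ray of $x_1$ at $y$ without a corner. Therefore $x_0$ lies on the latter at time $R-\ell(x_0)$. Now (7) gives
$$\ell(x_0)\ge\ell(x_1)-R+\ell(x_0)>\ell(x_0),$$
a contradiction.

*The function $E$ is constant on $T^{-1}(y)$.* Along a ray $\sigma$ of length $L$ ending at $y$,
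$$(E\circ\sigma)'(t)=J'(\ell(\sigma(t)))-J'(L-t),\qquad \ell(\sigma(t))\ge L-t.$$
If $T(y)=y$, no ray has $y$ in its interior. Then $\ell(\sigma(t))=L-t$, and $E=E(y)$ on $T^{-1}(y)$.

If $T(y)\ne y$, every ray ending at $y$ joins the ray of $y$ without a corner. These rays are therefore nested. Suppose $\sigma(0)$ and $\sigma(t')$ both map to $y$. For $t<t'$, applying (7) to the ray of $\sigma(t)$ gives $L-t'\ge\ell(\sigma(t))-(t'-t)$. Hence $\ell(\sigma(t))=L-t$ on $[0,t']$, and $E$ is constant there.

This proves the claim. Summing it around a cycle, with $R$ larger than all distances involved, gives (2). Every nondecreasing convex function is, up to a constant, a pointwise limit of the functions $j$ considered. □

### B.5 Truncated potentials

On $\mathbb R^n$, put $K=0$ and $b(r)=r^2/2$. On $\mathbb S^n$, $n\ge2$, put $K=1$ and $b(r)=-\log\cos r$ for $r<\pi/2$, with $b=\infty$ beyond.

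**Lemma 12.** *On either space, under the hypotheses of Theorem 1, $\zeta$ is optimal for*
$$b_r(s)=\int_0^sb'(\min\{\tau,r\})\,d\tau$$
*whenever $r>0$ and $b(r)<\infty$.*

*Proof.* Let $\lambda:[0,\infty)\to[0,r]$ be strictly increasing and 1-Lipschitz, with $\lambda(0)=0$. Put $\theta=b'\circ\lambda$ and $U=U_\theta$. We first prove
$$U(x')+b(d(x',z))\ge U(x)+b(\lambda(\ell(x))),\qquad z=\exp_x\lambda[v(x)], \tag{8}$$
for $x\in\mathcal D$ and $x'\in\Omega$.

**Step 1: contact points are regular.** Suppose a $C^2$ function $\varphi$ touches $U$ locally from above at $x$, with $\nabla\varphi(x)\ne0$. Then $V_x\ne\{0\}$, since otherwise $\nabla U(x)=0$.

Let $w_*=Le_*$ be a longest vector of $V_x$. Lemma 8 and (6), applied along $e_*$, give $\langle\nabla\varphi,e_*\rangle\ge\theta(L)$. Suppose $V_x\ne\{w_*\}$. Since $\theta$ is strictly increasing, there is $\eta>0$ with $\langle\theta[w],e_*\rangle\le\theta(L)-\eta$ on the compact set of Lemma 8. Applying (6) along $-e_*$ gives
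$$U(\exp_x(-te_*))\ge U(x)-t(\theta(L)-\eta)-o(t).$$
Thus $\langle\nabla\varphi,e_*\rangle\le\theta(L)-\eta$, a contradiction. So $x\in\mathcal D\cap O$.

**Step 2: (8) holds locally at each $x\in\mathcal D\cap O$.** Choose coordinates with $\partial_1=e(x)$ at $x$. Near $x$ we have $\partial_1u\ge1/2$ almost everywhere, so $(u,x_2,\dots,x_n)$ is a bi-Lipschitz chart. Restrict it to a box. Since $dU=\theta(\ell)\,du$, on this box
$$U=\Psi(u),\qquad \ell=m(u)\ \text{a.e.},\qquad \Psi'=\theta\circ m\ \text{a.e.},$$
for a nondecreasing Lipschitz function $\Psi$ and a measurable function $m$.

Rays starting in a much smaller box remain in the original box until they have crossed the remaining levels of the smaller one. Along such a ray, $u$ has unit rate, while (6) and (7) give $(U\circ\sigma)'(t)\ge\theta(\ell(\sigma(0))-t)$. Thus $s+m(s)$ is nondecreasing off a null set near $s_0=u(x)$. Continuity of $\ell$ at $x$ gives $m(s)\to\ell(x)$ as $s\to s_0$ off that set.

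Put $a=\lambda(\ell(x))\in(0,\ell(x)]$. Because $\lambda$ is increasing and 1-Lipschitz, $\lambda(m(s_0+\tau))\ge a-\tau$ for almost every small $\tau>0$. The reverse inequality holds for $\tau<0$. Integrating $\Psi'$ gives, for small $\tau$ of either sign,
$$\Psi(s_0+\tau)\ge\Psi(s_0)+b(a)-b(a-\tau).$$
The point $z$ lies on the ray of $x$, so $u(z)=s_0+a$. Hence $u(x')\ge s_0+a-d(x',z)$. Taking $\tau=a-d(x',z)$ proves (8) for $x'$ near $x$.

**Step 3: a viscosity inequality.** Write $\mathsf g$ for the metric. Every $C^2$ function touching $U$ from above satisfies, at the contact point,
$$\nabla^2\varphi+K\,d\varphi\otimes d\varphi+\mathsf g\ge0. \tag{9}$$
If $d\varphi\ne0$, this follows from Steps 1 and 2, because $-b(d(\cdot,z))$ satisfies (9) with equality.

Suppose (9) fails at a contact point $x$ with $d\varphi(x)=0$. In normal coordinates at $x$, put $q(w)=\frac12\langle Aw,w\rangle$, where $A=\nabla^2\varphi(x)+\varepsilon I$. Choose $\varepsilon>0$ so that $A$ is invertible and has an eigenvalue below $-1$. Then $U-q$ has a strict local maximum at $0$.

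For small $p$, the function $U-q(\cdot-p)$ has a local maximum $w_p$, with $w_p\to0$ as $p\to0$. By continuity, (9) fails for $q(\cdot-p)$ at $w_p$. Its gradient must therefore vanish there, so $w_p=p$. Thus $U$ is touched from above with zero gradient at every point near $x$. Being Lipschitz, $U$ is constant near $x$. This gives $\nabla^2\varphi(x)\ge0$, a contradiction.

**Step 4: convexity.** A continuous function $W$ on an open convex set is convex if every $C^2$ function touching it from above has nonnegative Hessian at the contact point. Indeed, otherwise we may subtract an affine function and change coordinates so that $W$ vanishes at $0$ and $e_1$ and is positive somewhere between them. For small $\varepsilon$ and large $C$, the function $W-\varepsilon x_1(1-x_1)-C|x_\perp|^2$ then has an interior maximum on a thin cylinder, contradicting the hypothesis.

In Euclidean space, (9) therefore makes $U+|x|^2/2$ convex. Its gradient at $x\in\mathcal D$ is $z$, and its tangent-plane inequality is (8).

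On the sphere, put $H(X)=|X|\,e^{U(X/|X|)}$. Take a test function for $H$ on an affine hyperplane missing the origin, and extend it homogeneously as $|X|e^{\varphi(X/|X|)}$. Its Hessian annihilates the radial direction. On tangential directions it is $e^\varphi/|X|$ times the left side of (9). So $H$ is convex on each such hyperplane, hence on every line missing the origin, and by continuity on $\mathbb R^{n+1}$. At $x\in\mathcal D$,
$$\nabla H(x)=\frac{e^{U(x)}\,z}{\cos\lambda(\ell(x))}.$$
The inequality $H(x')\ge\langle\nabla H(x),x'\rangle$ is (8).

**Step 5: truncation.** Let $\lambda$ converge uniformly to $\min\{\cdot,r\}$. After normalization the potentials converge locally uniformly. Thus (8) holds for this limit, with $U=U_{b_r'}$.

Fix $x\in\mathcal D$, put $y=T(x)$, and let $E=U+b_r(d(\cdot,y))$. Since $U$ is $b'(r)$-Lipschitz, it suffices to prove $E\ge E(x)$ on $\Omega\cap\overline B(y,r)$. If $\ell(x)\le r$, this is (8).

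Otherwise let $x_1$ be the point of the ray at distance $r$ from $y$. By (6) and (7), $U$ increases at rate $b'(r)$ from $x$ to $x_1$, so $E(x_1)=E(x)$. Approximate $x_1$ by points of $\mathcal D$. By (7), their truncated targets converge to $y$. Passing to the limit in (8) gives $E\ge E(x_1)$ on the ball.

Hence $x$ minimizes $E$. Summing around cycles and taking the closure of the graph proves (2). □

### B.6 Proofs of Theorems 2 and 3

**Theorem 2.** On a bounded interval, a continuous, nonnegative, nondecreasing concave function is a uniform limit of nonnegative combinations of $1$ and the functions $\min\{\cdot,r\}$. Theorem 1(a) and Lemma 12 therefore give $j$-optimality. The derivative of $r^p$ belongs to this class for $1\le p\le2$. This proves $1\Rightarrow3$, and $3\Rightarrow2\Rightarrow1$ is immediate.

For sharpness, let $\mu$ be uniform on $\Omega=(-1,1)^2$ and put
$$C=\{x\in\Omega:x_1>0,\ x_2<0,\ |x|>1\}.$$
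Set $T(x)=x$ on $C$ and $T(x)=0$ elsewhere. Define
$$u=\begin{cases}-1&\text{on }C,\\-|x|&\text{elsewhere},\end{cases}\qquad W=\begin{cases}(|x|^2-1)/2&\text{on }C,\\0&\text{elsewhere}.\end{cases}$$
Locally in $\Omega$, $u$ equals $-|x|$ or $\max\{-|x|,-1\}$, and $W$ equals $0$ or $\max\{0,(|x|^2-1)/2\}$. So $u$ is 1-Lipschitz and $W$ is convex. Since $u(Tx)-u(x)=|Tx-x|$ and $T=\nabla W$ almost everywhere, the coupling is optimal for $p=1,2$.

Its support contains $(e_1,e_1)$ and $((1,t),0)$ for $0<t<1$. Exchanging their targets changes the cost from $(1+t^2)^{p/2}$ to $1+t^p$. This is a strict decrease for every $p>2$. A product with the identity gives examples in higher dimensions. □

**Theorem 3.** Put $f(\delta)=1+\cos\delta-(\pi-\delta)\sin\delta$. Then $f'=-(\pi-\delta)\cos\delta$, $f(\pi)=0$, and $f(\pi/4)>0>f(\pi/2)$. Thus $\delta_*$ is well defined, and $f<0$ on $(\delta_*,\pi)$.

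Each $\zeta_t$ is $d^2$-optimal, by the restriction property of displacement interpolation (Villani, 2009, Chapter 7). Full support and continuity of $v$ on $\mathcal D$ show that its displacement field is $tv$ almost everywhere.

(a) Corollary 10, applied to $\zeta_t$ and the pair $(r^2/2,1-\cos r)$, gives $u$ with $\nabla u=e$. Lemma 11, applied to $\zeta_1$, gives (4).

(b) By (4), $\zeta_1$ is optimal for the separated pair $(r^2,r)$. Its rays are calibrated, so $\zeta_t$ is optimal for the same pair. Define
$$\bar k(s)=\int_0^s\sin(\min\{\tau,\delta_*\})\,d\tau.$$
The function $x\mapsto x/\sqrt{1+x^2}$ is increasing, concave, and zero at zero. Therefore $\bar k'$ is a uniform limit of nonnegative combinations of $\tan(\min\{\cdot,r\})$ with $r\le\delta_*$. Lemma 12 shows that $\zeta_t$ is $\bar k$-optimal.

The difference $1-\cos s-\bar k(s)$ vanishes on $[0,\delta_*]$ and, by (3), at $\pi$. Its derivative on $(\delta_*,\pi)$ is first positive and then negative, so the difference is nonnegative. Thus the ambient cost dominates $\bar k$ and equals it on the support of $\zeta_t$. Hence $\zeta_t$ is ambient-optimal.

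(c) Let $\mu$ be uniform and $\delta_*<\delta<\pi$. Move along meridians, sending the polar angle $a$ to $\min\{a+\delta,\pi\}$. The polar angle is 1-Lipschitz and this rearrangement is monotone, so the coupling is optimal for $d$ and $d^2$. Its displacement is at most $\delta$.

If it were optimal for $k=1-\cos$, the first-order rule would give $\nabla\psi_k=\sin\delta\,\nabla a$ on $\{a<\pi-\delta\}$. Apply (5) with $a(x)=\pi-\delta$, $y$ the south pole, and $x'$ the north pole. The result is $f(\delta)\ge0$, a contradiction. □

### B.7 Proof of Theorem 4

We use the classifications of Levi-Civita and Segre in $\mathbb R^n$ and of Münzner (1980, 1981) in $\mathbb S^n$; see Cecil & Ryan (2015, Chapter 3). A connected hypersurface with constant principal curvatures is an open subset of a regular level of an isoparametric coordinate $s$. The regular levels are connected. The extreme levels, when present, are submanifolds around which the regular levels are tubes.

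The implication $2\Rightarrow1$ is immediate. For $3\Rightarrow2$, note that $j(d(x,y))\ge j(|s(x)-s(y)|)$, with equality on the graph. A nondecreasing rearrangement of the line satisfies (2) for the cost on the right.

Assume 1. By Corollary 10, $v=\nabla\phi$ for an analytic $\phi$, and $e=\nabla u$ where $v\ne0$. Near such a point, $\phi$ is a function of $u$. Let $\Sigma$ be a small connected piece of a level set, and put $\sigma_p(t)=\exp_p(te(p))$ for $p\in\Sigma$. The integral curves of the unit gradient $e$ are geodesics, so for small $t$,
$$v(\sigma_p(t))=a(t)\,\dot\sigma_p(t), \tag{10}$$
with $a$ independent of $p$ and $a(0)>0$. Extend $a$ to $\mathbb R$ as $\langle v(\sigma_{p_0}),\dot\sigma_{p_0}\rangle$ for one fixed $p_0$. Analyticity in $t$ extends (10) to all real $t$.

If $t$ is a focal distance at $p$, some variation of $p$ gives a Jacobi field $Y$ with $Y(t)=0$ and $Y'(t)\ne0$. Differentiating (10) gives $\nabla_{Y(t)}v=a(t)Y'(t)$, so $a(t)=0$. The zeros of $a$ are countable. Every principal curvature equals $\cot t$ for a focal distance $t$ on the sphere, and equals $1/t$ or zero in Euclidean space. The ordered principal curvatures are continuous and take countably many values, so they are constant.

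Let $s$ be the resulting coordinate. Let $P$ be the associated linear function, squared distance, or Cartan–Münzner polynomial. Near $\Sigma$, both $\phi$ and $P$ are functions of the signed distance to $\Sigma$. Hence $d\phi\wedge dP=0$ there, and everywhere by analyticity. So $\phi$ is constant on each regular level, and $v=(m(s)-s)\nabla s$ for some function $m$.

Approaching an extreme level along two opposite normals shows that $v$ vanishes on it. By Lemma 11, no ray passes through that level. Thus $m$ takes values in $s(\mathcal M)$. Two-point monotonicity along one gradient line, together with strict convexity of $h$, shows that $m$ is nondecreasing. □

### B.8 Proofs of Propositions 5 and 6

**Proposition 5.** Choose a smooth map $\mathcal M\to\mathbb S^1$ that has nonzero degree on some loop. A component $\Sigma$ of a regular fiber is two-sided and has nonzero intersection number with that loop. Let $s$ be signed distance on a collar of $\Sigma$.

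Inside the collar, let $a(s)$ be a sum of three disjoint rescaled copies of one nonnegative smooth bump. Give them heights $1,-2,3$ and widths in the ratio $5:4:1$. Then
$$\int a=\int a^3=0,\qquad\int a|a|\ne0.$$
Put $v=\varepsilon a(s)\nabla s$. For small $\varepsilon$, this field is minimizing and $T=\exp v$ is a diffeomorphism.

For $p=2,4$, the field $|v|^{p-2}v$ is the gradient of a smooth $\psi$ supported in the collar. By the first-order rule, every minimizer of $\psi+d(\cdot,y)^p/p$ is mapped to $y$. The minimizer is therefore $T^{-1}(y)$, which gives (2). Optimality for $p=3$ would make $|v|v$ a gradient, by Lemma 7. But its integral around the chosen loop is nonzero. □

**Proposition 6.** Choose $\rho>0$ with $4\rho$ smaller than $\delta$ and the injectivity radius. Fix $y$, a unit vector $\xi\in T_y\mathcal M$, and $0<t<\rho$. Put
$$y_\pm=\exp_y(\pm t\xi),\qquad Z=\{y_+,y_-\}\cup(\mathcal M\setminus B(y,3\rho)).$$
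An intrinsic nearest-point map onto $Z$ has displacement at most $\delta$ and is optimal for every nondecreasing cost. By hypothesis, it is ambient-optimal.

Let $x\in B(y,\rho)$ be equidistant from $y_\pm$. Both are nearest points of $Z$ to $x$. Each interior point of the segment from $x$ to $y_\pm$ has a neighborhood mapped to $y_\pm$, so both pairs $(x,y_\pm)$ lie in the support. This applies in particular to $x=y$. Exchanging targets in both directions for the ambient cost gives
$$\langle x-y,\ y_+-y_-\rangle=0.$$

As $t\downarrow0$, the functions $(d(\cdot,y_-)^2-d(\cdot,y_+)^2)/(4t)$ converge uniformly on $B(y,\rho)$ to $\langle\log_y(\cdot),\xi\rangle$. The limit changes sign at every $x=\exp_yw$ with $w\perp\xi$ and $|w|<\rho$. Each such $x$ is therefore a limit of equidistant points, and $\langle x-y,\xi\rangle=0$.

By Gauss's lemma, $\|x-\cdot\|$ is constant on each geodesic sphere of radius $r<\rho$ about $x$; these spheres are connected because the dimension is at least two. Call the value $f_x(r)$. Symmetry gives $f_x(r)=f_y(r)$ whenever $d(x,y)=r$. Two sufficiently close points have a common point at distance $r$, again by connectedness of the spheres. Thus $f_x(r)$ is locally constant in $x$, and hence independent of $x$. □
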